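\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\gap}{\textit{QRE-gap}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Linear Convergence of Independent Natural Policy Gradient in General-Sum Markov Games with Order-Optimal Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

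\begin{document}
\maketitle

\begin{abstract}
We study independent natural policy gradient (NPG) with entropy regularization in general-sum Markov games with $n$ agents, discount factor $\gamma$ and rewards in $[0,1]$. For static games, Sun, Liu, Kumar and Shahrampour proved linear convergence to the quantal response equilibrium (QRE) when the regularization factor satisfies $\tau>2\sum_i|\Ac_i|$, and they left the Markov case open. We prove that if $\tau>4\sqrt n/(1-\gamma)$, then every Markov game has a unique QRE, and NPG started from the uniform policy converges to it linearly. The threshold and the error bound do not depend on the number of states or actions, and nothing is assumed about the transitions. The threshold is optimal up to an absolute constant, for all $n$ and $\gamma$. We also determine exactly the discount factors for which large regularization guarantees convergence from every initial policy: this holds if and only if $\gamma\le1/2$. For each $\gamma>1/2$ there are a two-agent game and an initial policy from which NPG fails for every $\tau$ and every step-size in $(0,1/\tau]$.
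\end{abstract}

\section{INTRODUCTION}

A simple approach to multi-agent reinforcement learning is to let each agent run a single-agent method, such as natural policy gradient (NPG), on its own reward. Each agent then faces an environment that moves as the others learn, and in a general game the policies need not settle. Entropy regularization damps this interaction. It replaces the Nash equilibrium by the quantal response equilibrium (QRE) \cite{mp}, which becomes more random as the regularization factor $\tau$ grows. One therefore wants to know how little regularization is enough.

Sun, Liu, Kumar and Shahrampour \cite[Theorem III.3]{sun} gave an answer for static games. If $\tau>2\sum_i|\Ac_i|$, the QRE-gap of independent NPG with step-size $\eta$ is $O\big((1-\eta\tau+2\eta\sum_i|\Ac_i|)^k\big)$ after $k$ steps. They observed similar behavior in experiments on Markov games, and posed the analysis of that case as an open problem.

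State transitions create two obstacles. First, values have size $1/(1-\gamma)$, and the usual bound on their sensitivity to the policies loses a second factor $1/(1-\gamma)$. Second, an agent's value includes its future entropy bonuses. These are proportional to $\tau$, so increasing $\tau$ does not weaken the feedback that they create. We show that the first loss can be avoided, while the second obstacle is real.

\subsection{Contributions}
\begin{enumerate}
\item In Section \ref{sec:conv} we prove that $\tau>4\sqrt n/(1-\gamma)$ suffices in every Markov game. The QRE is then unique, and the QRE-gap is
$O\big((1-\eta\tau+4\eta\sqrt n/(1-\gamma))^{2k}\big)$.
This holds from the uniform policy for all $\gamma$, and from every full-support policy for $\gamma\le1/2$. Static games are the case $\gamma=0$.
\item In Section \ref{sec:low} we show that convergence can fail when $\tau<\sqrt n/(24(1-\gamma))$. The dependence on both $n$ and $\gamma$ is therefore optimal.
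\item In Section \ref{sec:init} we show that for $\gamma>1/2$, no amount of regularization guarantees convergence from all initial policies, even if $\tau$ and $\eta$ are chosen with knowledge of the game. Thus the direct extension of the theorem of \cite{sun} to all Markov games is false.
\end{enumerate}

\subsection{Related Works}
\paragraph{Policy Gradient}
NPG is due to Kakade \cite{kakade}. Cen et al.\ \cite{cen} proved its linear convergence in entropy-regularized Markov decision processes. Their analysis uses monotone improvement of the value, which is lost when other agents also learn.

\paragraph{Independent Learning in Games}
Arbitrarily small regularization is enough for NPG in potential games \cite{cenpot}, and for optimistic methods in zero-sum Markov games \cite{cenzs}. For general static games, besides \cite{sun}, Hussain et al.\ \cite{hussain} prove convergence of continuous-time Q-learning at large exploration rates, and Wang \cite{wang} gives a sharp spectral criterion for logit maps with affine payoffs.

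For general-sum Markov games, the closest work we know is that of Xie et al.\ \cite{dice}. They obtain uniqueness and linear convergence under a monotonicity condition, and they also give a contraction criterion of the form $\tau>nC_Q/2$ with a game-dependent constant $C_Q$. Zhang and Mazumdar \cite{zm1,zm2} use risk aversion to obtain convergence to a different, risk-averse equilibrium. Contraction at high temperature is also known in mean-field games \cite{cui}. Our condition involves only $n$ and $\gamma$, and it comes with a lower bound of the same order.

\paragraph{Origin of the Techniques}
We measure policy changes by a discrete analogue of the BMO norm of a martingale. Contraction in such a norm is the idea behind Tevzadze's theorem on quadratic backward stochastic differential equations with small terminal data \cite{tev}. Lemma \ref{lem:compare} is a quantitative analogue of the invariance of BMO under a change of measure \cite{kaz}. Lemma \ref{lem:var} is a total-variance bound of the kind used in \cite{azar}. We prove the versions that we need.

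\section{PROBLEM FORMULATION}

We write $[n]=\{1,\dots,n\}$. For a vector $y$, let $\osc y=\max y-\min y$, and let $\sigma(y)\propto\exp(y)$ be its softmax.

\subsection{Multi-Agent Markov Games}
A Markov game has $n\ge2$ agents, a finite state space $\Sc$, and a finite joint action space $\Ac=\Ac_1\times\dots\times\Ac_n$. It has rewards $r_i:\Sc\times\Ac\to[0,1]$, a kernel $P:\Sc\times\Ac\to\Delta(\Sc)$, and a discount factor $\gamma\in[0,1)$. A static game has one state and $\gamma=0$. Policies are stationary and decentralized: $\pi(\av|s)=\prod_i\pi_i(a_i|s)$.

For functions $z,z'$ on $\Sc\times\Ac$, the quantities $\E_\pi z$, $\Var_\pi z$ and $\Cov_\pi(z,z')$ are taken over $\av\sim\pi(\cdot|s)$, so they are functions of $s$. For a function $f$ on $\Sc$, put
\[
Pf(s,\av)=\sum_{s'}P(s'|s,\av)f(s'),\qquad P_\pi f=\E_\pi Pf,\qquad G_\pi=(I-\gamma P_\pi)^{-1}=\sum_{t\ge0}\gamma^tP_\pi^t .
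\]
Note that $G_\pi f\ge f$ when $f\ge0$.

\subsection{Entropy Regularization in Markov Games}
Let $\mathcal H(\pi_i)(s)$ be the Shannon entropy of $\pi_i(\cdot|s)$. For $\tau>0$, the regularized value and the marginalized $Q$-function of agent $i$ are
\[
\hat V_i^\pi=G_\pi\big(\E_\pi r_i+\tau\mathcal H(\pi_i)\big),\qquad
\bar Q_i^\pi(s,a_i)=\E_{a_{-i}\sim\pi_{-i}(\cdot|s)}\big[(r_i+\gamma P\hat V_i^\pi)(s,\av)\big].
\]

\begin{definition}[Quantal Response Equilibrium]
A policy $\pi^*$ is a QRE if $\hat V_i^{\pi^*}(s)\ge\hat V_i^{\pi_i',\pi^*_{-i}}(s)$ for every agent $i$, state $s$ and policy $\pi_i'$.
\end{definition}

\section{MAIN RESULTS}

\subsection{Algorithm Update}
As in \cite{sun}, policy evaluation is exact. All agents simultaneously take the regularized NPG step of \cite{cen}, each in the decision process induced by the current policies of the others. With a factor $1/(1-\gamma)$ absorbed into $\eta$, the update is
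\begin{equation}\label{eq:npg}
\pi_i^{k+1}(a_i|s)\propto\pi_i^k(a_i|s)^{1-\eta\tau}\exp\big(\eta\bar Q_i^{\pi^k}(s,a_i)\big),\qquad 0<\eta\le1/\tau,
\end{equation}
where $\pi^0$ has full support. In a static game this is the update analyzed in \cite{sun}, whose proof also uses $1-\eta\tau\ge0$.

It is convenient to measure values in units of $\tau$. Set
\[
\alpha=\eta\tau,\qquad \beta=\frac1{\tau(1-\gamma)},\qquad \kappa_i=\log|\Ac_i|-\mathcal H(\pi_i),
\]
so that $\kappa_i(s)$ is the KL divergence of $\pi_i(\cdot|s)$ from the uniform distribution. Suppressing the dependence on $\pi$, define
\[
u_i=\tau^{-1}G_\pi\E_\pi r_i,\qquad w_i=G_\pi\kappa_i,\qquad v_i=u_i-w_i,\qquad q_i=(1-\gamma)\beta r_i+\gamma Pv_i .
\]
Then $v_i$ differs from $\hat V_i^\pi/\tau$ by a constant that does not depend on $\pi$. Since $0\le u_i\le\beta$ and $w_i\ge0$, we have
\begin{equation}\label{eq:bell}
v_i=\E_\pi q_i-\kappa_i,\qquad -\gamma\norm{w_i}_\infty\le q_i\le\beta .
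\end{equation}
Let $F_i(s,a_i)=\E_{a_{-i}\sim\pi_{-i}(\cdot|s)}q_i(s,\av)$.

We parameterize full-support policies by $\pi_i(\cdot|s)=\sigma(\theta_i(s,\cdot))$, and we identify logits that differ by a constant for each pair $(i,s)$. A subscript $\theta$ refers to this policy, so the subscript $0$ refers to the uniform policy. We write $\osc\theta=\max_{i,s}\osc\theta_i(s,\cdot)$. The update \eqref{eq:npg} now reads
\begin{equation}\label{eq:logit}
\theta^{k+1}=(1-\alpha)\theta^k+\alpha F(\theta^k).
\end{equation}

\subsection{Convergence Analysis}\label{sec:conv}
We measure progress by
\[
\gap(\pi)=\max_{i,s,\pi_i'}\big\{\hat V_i^{\pi_i',\pi_{-i}}(s)-\hat V_i^\pi(s)\big\},\qquad \gap^k=\gap(\pi^k).
\]
Given $\pi$, let $\nu_i(\cdot|s)=\sigma(F_i(s,\cdot))$. For $\pi'=(\pi_i',\pi_{-i})$, the performance difference identity takes the form
\begin{equation}\label{eq:pd}
v_i^{\pi'}-v_i^\pi=G_{\pi'}\big[\KL(\pi_i\|\nu_i)-\KL(\pi_i'\|\nu_i)\big].
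\end{equation}
Indeed, by \eqref{eq:bell}, applying $I-\gamma P_{\pi'}$ to the left side gives $\langle\pi_i'-\pi_i,F_i\rangle+\mathcal H(\pi_i')-\mathcal H(\pi_i)$, which equals the bracket. Hence $\pi_i$ is a best response at all states if and only if $\pi_i=\nu_i$. In particular, the QREs are exactly the fixed points of $F$.

We next introduce the norm in which $F$ contracts. For $f$ on $\Sc$, $z$ on $\Sc\times\Ac$, and a logit profile $x=(x_i)_{i\in[n]}$, define
\[
N_\theta(f)=\max_sG_\theta|f|(s),\qquad [z]_\theta=N_\theta(\Var_\theta z)^{1/2},\qquad \norm{x}_\theta=\max_i\,[x_i]_\theta .
\]
Here $[\cdot]_\theta$ is a seminorm, and $\norm{\cdot}_\theta$ is a norm on logits. It is the Fisher norm of NPG for the unnormalized visitation measure, maximized over agents and initial states. The Cauchy--Schwarz inequality, independence of the actions, and Jensen's inequality give, respectively,
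\begin{equation}\label{eq:basic}
N_\theta\big(\Cov_\theta(z,z')\big)\le[z]_\theta[z']_\theta,\qquad
\Big[\sum_{j\in B}x_j\Big]_\theta\le\sqrt n\,\norm{x}_\theta\ \ (B\subseteq[n]),\qquad
[\E_{a_{-i}}z]_\theta\le[z]_\theta .
\end{equation}

The following four lemmas are proved in the Appendix. The first says that the variances accumulated along a trajectory are controlled by the size of the values, with no further factor of the horizon.

\begin{lemma}\label{lem:var}
For every $\theta$, the following hold.
\begin{enumerate}
\item[(a)] $[\gamma PG_\theta f]_\theta\le\sqrt2\,N_\theta(f)$. If $f\ge0$, the factor $\sqrt2$ can be dropped.
\item[(b)] $[q_i]_\theta\le\beta/2+\norm{w_i}_\infty$.
\item[(c)] If $v_i\ge0$, then $[q_i]_\theta\le\beta$.
\end{enumerate}
\end{lemma}

In the next three lemmas we assume $\beta\sqrt n\le1/4$. Since $n\ge2$, this implies $\beta<0.177$.

\begin{lemma}\label{lem:compare}
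Suppose that $\osc\theta\le1.1\beta$, and that $\norm{\theta}_{t_0\theta}\le0.8\beta$ for some $t_0\in[0,1]$. Then for all $t,t'\in[0,1]$ and all $f$ and $x$,
\[
\norm{\theta}_{t\theta}\le\beta,\qquad N_{t\theta}(f)\le e^{1/4}N_{t'\theta}(f),\qquad \norm{x}_{t\theta}\le\tfrac54\norm{x}_{t'\theta}.
\]
\end{lemma}

\begin{lemma}\label{lem:entropy}
If $\osc\theta\le1.1\beta$ and $\norm{\theta}_\theta\le\beta$, then $-0.1\beta\le q_i\le\beta$ and $[q_i]_\theta\le0.6\beta$ for every $i$.
\end{lemma}

These estimates apply on the set
\[
\Kc=\{\theta:\ \osc\theta\le1.1\beta,\ \ \norm{\theta}_0\le0.8\beta\},
\]
which is a product of compact convex sets $\Kc_i$, one for each agent.

\begin{lemma}\label{lem:contract}
For $\theta,\theta'\in\Kc$ we have $F(\theta)\in\Kc$, $\norm{F(\theta)}_0\le0.75\beta$, and
\[
\norm{F(\theta)-F(\theta')}_0\le4\beta\sqrt n\,\norm{\theta-\theta'}_0 .
\]
\end{lemma}

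We will also use three facts about the softmax, which are verified in Appendix A. For vectors $y,y',x$ and $d=y'-y$,
\begin{gather}
\Var_{\sigma(y)}x\le e^{\osc d}\Var_{\sigma(y')}x,\qquad
\KL\big(\sigma(y)\|\sigma(y')\big)=\int_0^1(1-t)\Var_{\sigma(y+td)}(d)\,dt,\label{eq:soft}\\
\KL\big(\sigma(y)\|\sigma(0)\big)\le\osc y-\log(1+\osc y).\label{eq:specht}
\end{gather}

\begin{theorem}\label{thm:main}
Consider any Markov game, and let
\[
\tau>\frac{4\sqrt n}{1-\gamma},\qquad 0<\eta\le\frac1\tau,\qquad \rho=1-\eta\tau+\frac{4\eta\sqrt n}{1-\gamma}.
\]
The game has a unique QRE $\pi^*$. Suppose that either $\pi^0$ is uniform, or $\gamma\le1/2$ and $\pi^0$ is any full-support policy. Then the iterates of \eqref{eq:npg} satisfy, for all $k\ge k_0$,
\[
\gap^k\le\frac{2\rho^{2(k-k_0)}}{\tau(1-\gamma)^2},\qquad
\max_{i,s}\norm{\pi_i^k(\cdot|s)-\pi_i^*(\cdot|s)}_1\le\frac{2\rho^{k-k_0}}{\tau(1-\gamma)} .
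\]
Here $k_0=\big\lceil\alpha^{-1}(1+\ell_0)\log(1+200\,\ell_0/\beta)\big\rceil$ with $\ell_0=\osc\log\pi^0$. In particular, $k_0=0$ for the uniform policy.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Since $4\beta\sqrt n<1$, Lemma \ref{lem:contract} shows that $F$ has exactly one fixed point $\theta^*$ in $\Kc$. Let $\theta=F(\theta)$ be any QRE. Each agent could deviate to the uniform policy, for which $w_i=0$. Hence $v_i\ge0$, so $0\le q_i\le\beta$ and $\osc\theta\le\beta$. Lemma \ref{lem:var}(c) and \eqref{eq:basic} give $\norm{\theta}_\theta\le\max_i[q_i]_\theta\le\beta$. Lemma \ref{lem:entropy} improves this to $\norm{\theta}_\theta\le0.6\beta$. Lemma \ref{lem:compare} with $t_0=1$ then gives $\norm{\theta}_0\le0.75\beta$. Thus $\theta\in\Kc$, and $\theta=\theta^*$.

\emph{Entering $\Kc$.} We claim that $\theta^{k_0}\in\Kc$. This is clear for the uniform policy. Otherwise $\gamma\le1/2$, so $\gamma\norm{w_i}_\infty\le\norm{\kappa_i}_\infty$. Let $\ell_k=\osc\theta^k$. By \eqref{eq:bell} and \eqref{eq:specht}, we have $\osc F(\theta^k)\le\beta+\ell_k-\log(1+\ell_k)$. Therefore
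\[
\ell_{k+1}\le\Phi(\ell_k),\qquad \Phi(\ell)=\ell-\alpha\log(1+\ell)+\alpha\beta .
\]
The function $\Phi$ is nondecreasing. Its fixed point is $e^\beta-1\le1.095\beta$, and its slope on $[0,\ell_0]$ is at most $1-\alpha/(1+\ell_0)$. It follows that
\[
\ell_k\le1.095\beta+\ell_0e^{-\alpha k/(1+\ell_0)},
\]
so $\ell_{k_0}\le1.1\beta$. A variance is at most a quarter of the squared range, which gives
\[
\norm{\theta^{k_0}}_0\le\frac{\ell_{k_0}}{2\sqrt{1-\gamma}}\le\frac{1.1\beta}{\sqrt2}<0.8\beta .
\]
This proves the claim.

\emph{Convergence of the policies.} By Lemma \ref{lem:contract}, the update \eqref{eq:logit} maps $\Kc$ to itself and is $\rho$-Lipschitz there. Put $d^k=F(\theta^k)-\theta^k=(\theta^{k+1}-\theta^k)/\alpha$. For $k\ge k_0$,
\begin{equation}\label{eq:decay}
\norm{\theta^k-\theta^*}_0\le1.6\beta\rho^{k-k_0},\qquad \norm{d^k}_0\le1.55\beta\rho^{k-k_0}.
\end{equation}
The set $\Kc$ is convex and $1.1\beta<1/5$. Hence, for $\theta,\theta'\in\Kc$, \eqref{eq:soft} gives at every state
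\begin{equation}\label{eq:klK}
\KL\big(\sigma(\theta_i)\|\sigma(\theta_i')\big)\le\tfrac12e^{1/5}\Var_0(\theta_i-\theta_i').
\end{equation}
The variance on the right is at most $\norm{\theta-\theta'}_0^2$. Pinsker's inequality and \eqref{eq:decay} now give the bound on the policies, since $1.6e^{1/10}<2$.

\emph{Convergence of the gap.} Fix $i$ and $k\ge k_0$. The map $\theta_i\mapsto F_i(\theta_i,\theta_{-i}^k)$ is a contraction of $\Kc_i$, so it has a fixed point $\theta_i'$. By \eqref{eq:pd}, this is a best response to $\pi^k_{-i}$ at every state. Moreover, $\theta'=(\theta_i',\theta_{-i}^k)$ lies in $\Kc$. Using \eqref{eq:pd}, Lemma \ref{lem:compare}, \eqref{eq:klK} and \eqref{eq:decay} in turn, we obtain
\[
v_i^{\theta'}-v_i^{\theta^k}\le N_{\theta'}\big(\KL(\pi_i^k\|\nu_i^k)\big)\le e^{1/4}N_0\big(\KL(\pi_i^k\|\nu_i^k)\big)\le\tfrac12e^{9/20}\norm{d^k}_0^2\le2\beta^2\rho^{2(k-k_0)} .
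\]
Multiplying by $\tau$ finishes the proof.
\end{proof}

For example, if $\tau\ge8\sqrt n/(1-\gamma)$, $\eta=1/\tau$ and $\pi^0$ is uniform, then $(1-\gamma)\gap^k\le4^{-k}$ in every Markov game.

For static games with at least two actions per agent, the threshold of \cite{sun} is $2\sum_i|\Ac_i|\ge4n$. Theorem \ref{thm:main} replaces this quantity by $4\sqrt n$, both in the threshold and in the rate. It also doubles the exponent, after the initial $k_0$ steps.

\section{SHARPNESS RESULTS}

We now give two constructions, one for each restriction in Theorem \ref{thm:main}.

\subsection{Games with Insufficient Regularization}\label{sec:low}
The first construction combines majority voting with a cyclic feedback in the spirit of Jordan's matching pennies game \cite{jordan}. The invariant cone in the proof is a simple case of a standard device for cyclic systems \cite{mps}.

\begin{theorem}\label{thm:low}
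Let $n\ge2$ and $\gamma\in[0,1)$.
\begin{enumerate}
\item[(a)] If $\tau<\frac{\sqrt n}{4(1-\gamma)}$, some Markov game has more than one QRE.
\item[(b)] If $\tau<\frac{\sqrt n}{24(1-\gamma)}$, there is a Markov game in which, for every $\eta\in(0,1/\tau]$, NPG started from the uniform policy has $\gap^k\not\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given static rewards $R_i:\Ac\to[0,1]$, consider the following Markov game. The action $\av$ at a root state pays $R_i(\av)$, and leads to an absorbing state that pays $R_i(\av)$ forever. At the absorbing states, uniform policies are optimal and are preserved by NPG. With these policies, $q_i=\beta R_i$ at the root.

Let $X$ be a sum of $n-1$ independent signs, each with log-odds $x$. Let $\varphi(x)=\E\sgn X$, where $\sgn0=0$. The function $\varphi$ is odd and bounded, and $\varphi'=\frac12\Cov(\sgn X,X)>0$. The sharp Khintchine inequality \cite{szarek} says that a sum of $m$ independent fair signs has mean absolute value at least $\sqrt{m/2}$. Hence $\varphi'(0)\ge\sqrt{(n-1)/8}\ge\sqrt n/4$.

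(a) Take $\Ac_i=\{\pm1\}$ and $R_i=\frac12\big(1+a_i\sgn\sum_{i'\ne i}a_{i'}\big)$. Every solution of $x=\beta\varphi(x)$ gives a symmetric QRE. Since $\beta\varphi'(0)>1$, there is a positive solution in addition to $x=0$.

(b) Now $\beta\varphi'(0)>6$. Choose $\lambda\in(0,1)$ with $\beta\lambda\varphi'(0)>6$. Take $\Ac_i=\{\pm1\}^3$, with coordinates indexed modulo $3$, and
\[
R_i(\av)=\frac12+\frac16\sum_{j=1}^3a_{i,j}\Big(h_j-\lambda\sgn\sum_{i'\ne i}a_{i',j-1}\Big),\qquad h_j=\frac{3x_j^*}{\beta}+\lambda\varphi(x_{j-1}^*),
\]
where $x^*=(\epsilon,\epsilon,-\epsilon)$. Fix $\epsilon>0$ so small that $|h_j|\le1-\lambda$ and $c:=\beta\lambda\varphi'(\epsilon)/3>2$. Then $R_i\in[0,1]$.

By induction, all agents have root logits $\frac12\sum_jx_j^ka_{i,j}$, where $x^0=0$ and
\[
x_j^{k+1}=(1-\alpha)x_j^k+\tfrac{\alpha\beta}3\big(h_j-\lambda\varphi(x_{j-1}^k)\big).
\]
Let $y^k=x^k-x^*$. By the mean value theorem,
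\begin{equation}\label{eq:cyc}
y_j^{k+1}=(1-\alpha)y_j^k-\alpha c_j^ky_{j-1}^k,
\end{equation}
where $c_j^k>0$, and $c_j^k\to c$ if $y^k\to0$. A fixed point has $y_j=-c_jy_{j-1}$ with all $c_j>0$, which forces $y=0$.

The set $\mathcal C=\{y\ne0:\min y\le0\le\max y\}$ contains $y^0$, and we claim that it is invariant. If $y^k\in\mathcal C$, there are indices $j,l$ with $y_{j-1}^k\ge0\ge y_j^k$ and $y_{l-1}^k\le0\le y_l^k$. Then $y_j^{k+1}\le0\le y_l^{k+1}$. Moreover, $y^{k+1}=0$ in \eqref{eq:cyc} would force the entries of $y^k$ to be all zero or all of one strict sign. This proves the claim.

Let $\Pi$ be the orthogonal projection onto the plane $\sum_jy_j=0$. For $y\in\mathcal C$, the mean of the entries is at most $\norm{\Pi y}_2$ in absolute value, so $\norm{y}_2\le2\norm{\Pi y}_2$.

Suppose that $\gap^k\to0$. The sequence $x^k$ is bounded, and by \eqref{eq:pd} each of its limit points is a fixed point. Thus $y^k\to0$. The cyclic shift commutes with $\Pi$ and rotates the plane by $2\pi/3$, so \eqref{eq:cyc} gives
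\[
\norm{\Pi y^{k+1}}_2\ge\big(1-\alpha+\alpha c/2-o(1)\big)\norm{\Pi y^k}_2 .
\]
Since $c>2$ and $\Pi y^k\ne0$, this contradicts $y^k\to0$.
\end{proof}

\subsection{Games with Arbitrary Initial Policies}\label{sec:init}

\begin{theorem}\label{thm:init}
For every $\gamma\in(1/2,1)$, there are a two-agent Markov game with $r_1=r_2=0$ and a full-support policy $\pi^0$ with the following property. For every $\tau>0$ and every $\eta\in(0,1/\tau]$, the iterates of \eqref{eq:npg} satisfy $\gap^k\ge\tau$ for all $k$.
\end{theorem}

The mechanism is as follows. Suppose an agent is nearly deterministic at some state, and the other agent traps it there. It then loses entropy in every period, at a discounted cost of about $\gamma/(1-\gamma)>1$ times the loss in one period. To avoid the trap, it is worth becoming deterministic at other states. These states become the next traps, and the trap moves around a ring forever.

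\begin{proof}
Choose $\delta\in(0,1)$ with $\bar\gamma:=\gamma(1-\delta)>1/2$. Let $g=\bar\gamma/(1-\bar\gamma)>1$, and fix $g'\in(1,g)$. Choose $\vartheta\in(0,1/2]$, and then an integer $L\ge28/\vartheta$, such that
\begin{equation}\label{eq:choice}
g\Big(1-\frac{12\pi}{L\vartheta}-e^{1-\pi/(4\vartheta)}\Big)>g'.
\end{equation}
For $j,l\in\mathbb Z_L$, put
\[
\omega_j=2\pi j/L,\qquad J_j=\{j-1,j,j+1\},\qquad K(j,l)=\tfrac12\big(1-\cos(\omega_l+\vartheta-\omega_j)\big)\in[0,1].
\]
We write $\mathrm i=\sqrt{-1}$.

\emph{The game.} Each agent has actions $\{0,\dots,m-1\}$, where $m$ is a large multiple of $L$. Let $\Lambda=\log m$. Each agent \emph{owns} one block of states, in which the other agent is the \emph{guest}. A block consists of states $\mathsf c_j$ and $\mathsf d_j$ for $j\in\mathbb Z_L$, and one more state $\mathsf z$.

At any state, let $l$ be the guest's action modulo $L$. With probability $\delta$, the next state is $\mathsf d_l$ in the other block. Otherwise play stays in the current block and moves as follows.
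\begin{itemize}
\item From $\mathsf z$, it stays at $\mathsf z$.
\item From $\mathsf d_j$, it moves to $\mathsf c_l$ with probability $K(j,l)$, and to $\mathsf z$ otherwise.
\item From $\mathsf c_j$, it stays at $\mathsf c_j$ if $l\in J_j$. If $l\notin J_j$, it moves to $\mathsf z$ when the owner plays $0$, and to $\mathsf c_l$ otherwise.
\end{itemize}

\emph{An invariant family of policies.} For $x\in\mathbb R^L$ and $\zeta\in\mathbb C$, consider the following policies, used in both blocks. At $\mathsf c_j$, the owner has logit $\Lambda x_j$ on action $0$ and logit $0$ on the other actions. Elsewhere in its block the owner is uniform. At every state of the block, the guest has logit $\mu\Lambda\operatorname{Re}(\zeta e^{-\mathrm i\omega_l})$ on each action congruent to $l$, where $\mu=\gamma\delta g/2$.

Let $p_l$ be the guest's probability of residue $l$, and let $\chi_j$ be the owner's probability of action $0$ at $\mathsf c_j$. Rewards vanish, so $v_i=-w_i$.

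In the block where an agent is the guest, its cost $\kappa_i$ and its exit law do not depend on the state. Hence $w_i$ is constant on that block. In its own block, put
\[
D_j=(1-\bar\gamma)\big(w_i(\mathsf c_j)-w_i(\mathsf z)\big)/\Lambda,\qquad f_j=p_jD_j .
\]
By symmetry these do not depend on $i$. Subtracting the Bellman equation at $\mathsf z$ from those at $\mathsf c_j$ and $\mathsf d_j$ gives
\begin{gather}
D_j=(1-\bar\gamma)\frac{\kappa_i(\mathsf c_j)}{\Lambda}+\bar\gamma\Big(D_j\sum_{l\in J_j}p_l+(1-\chi_j)\sum_{l\notin J_j}p_lD_l\Big),\label{eq:D}\\
w_i(\mathsf d_j)-w_i(\mathsf z)=g\Lambda\sum_lK(j,l)f_l .\notag
\end{gather}
The right side of \eqref{eq:D} is a contraction in $D$ that preserves $[0,1]^L$, so $0\le D_j\le1$.

For the owner at $\mathsf c_j$, the entry of $F_i$ for action $0$ exceeds every other entry by $g\Lambda\sum_{l\notin J_j}f_l$. At $\mathsf d_j$ and $\mathsf z$, the owner's action has no effect. For the guest, the entry for an action with residue $j$ is $-\gamma\delta w_i(\mathsf d_j)$ plus a constant, where $\mathsf d_j$ lies in the guest's own block. Therefore \eqref{eq:logit} preserves the family, and it acts by
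\begin{equation}\label{eq:red}
x_j^{k+1}=(1-\alpha)x_j^k+\alpha g\sum_{l\notin J_j}f_l^k,\qquad
\zeta^{k+1}=(1-\alpha)\zeta^k+\alpha\sum_lf_l^ke^{\mathrm i(\omega_l+\vartheta)} .
\end{equation}
This recursion depends on $\tau$ and $\eta$ only through $\alpha\in(0,1]$.

\emph{The induction.} Start from $x_j^0=g$ for all $j$, and $\zeta^0=1$. Let $\psi^k$ be an argument of $\zeta^k$. Let $I^k\subset\mathbb Z_L$ consist of $\lfloor L\psi^k/(2\pi)\rfloor$ and its successor. For $l\in I^k$, the angle $\omega_l$ is then within $2\pi/L$ of $\psi^k$ on the circle. We prove that for all $k$,
\begin{equation}\label{eq:ind}
\tfrac12\le|\zeta^k|\le1\qquad\text{and}\qquad x_j^k\ge g'\ \text{ for } j\in I^k .
\end{equation}
This holds at $k=0$. Assume that it holds at all times up to $k$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $k$ and $\alpha$.

The guest's logit for a residue outside $I^k$ is below its largest logit by at least $\frac12\mu\Lambda\big(\cos\frac\pi L-\cos\frac{2\pi}L\big)$. Hence $\sum_{l\in I^k}p_l^k=1-o(1)$. For $j\in I^k$ we have $1-\chi_j\le m^{1-g'}$, and so
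\begin{equation}\label{eq:kap}
\kappa_i(\mathsf c_j)\ge\Lambda-\log2-(1-\chi_j)\Lambda=(1-o(1))\Lambda .
\end{equation}
For such $j$ we also have $I^k\subset J_j$, so \eqref{eq:D} gives $D_j^k=1-o(1)$. Thus
\begin{equation}\label{eq:mass}
f^k\ge0,\qquad \sum_lf_l^k\le1,\qquad \sum_{l\in I^k}f_l^k=1-o(1),
\end{equation}
and the same holds at all earlier times.

By \eqref{eq:red} and \eqref{eq:mass}, for large $m$ we can write
\[
\zeta^{k+1}e^{-\mathrm i\psi^k}=(1-\alpha)|\zeta^k|+\alpha b,\qquad |b|\le1,\qquad |b-e^{\mathrm i\vartheta}|\le\frac{2\pi}L+o(1)\le\frac\vartheta4 .
\]
In particular, $\operatorname{Re}b\ge1/2$ and $\vartheta/2\le\operatorname{Im}b\le2\vartheta$. So $\zeta^{k+1}e^{-\mathrm i\psi^k}$ has real part at least $1/2$, modulus at most $1$, and imaginary part in $[\alpha\vartheta/2,\,2\alpha\vartheta]$. This proves the first half of \eqref{eq:ind} at time $k+1$. It also lets us choose the successive arguments so that
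\begin{equation}\label{eq:speed}
\alpha\vartheta/2\le\psi^{t+1}-\psi^t\le4\alpha\vartheta\qquad(0\le t\le k).
\end{equation}

Now let $j\in I^{k+1}$. Unrolling \eqref{eq:red} gives
\[
\frac{x_j^{k+1}}g=(1-\alpha)^{k+1}+\sum_{d=1}^{k+1}\alpha(1-\alpha)^{d-1}\sum_{l\notin J_j}f_l^{k+1-d}.
\]
Call a lag $d$ good if $12\pi/(L\vartheta)<d\alpha\le\pi/(4\vartheta)$. For a good lag, \eqref{eq:speed} gives $6\pi/L<\psi^{k+1}-\psi^{k+1-d}\le\pi$. Then $I^{k+1-d}$ is disjoint from $J_j$, and the inner sum is $1-o(1)$ by \eqref{eq:mass}.

The weights $(1-\alpha)^{k+1}$ and $\alpha(1-\alpha)^{d-1}$ sum to one. The lags that are too short have total weight at most $12\pi/(L\vartheta)$. Those that are too long have total weight at most $e^{1-\pi/(4\vartheta)}$. All inner sums are nonnegative, so \eqref{eq:choice} yields $x_j^{k+1}\ge g'$ for large $m$. The required size of $m$ does not depend on $k$ or $\alpha$, and the induction is complete.

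Finally, an agent that deviates to the uniform policy obtains $v_i=0$. By \eqref{eq:kap}, for $j\in I^k$ and large $m$,
\[
\gap^k\ge\tau w_i(\mathsf c_j)\ge\tau\kappa_i(\mathsf c_j)\ge\tau. \qedhere
\]
\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}

Regularization of order $\sqrt n/(1-\gamma)$ is necessary and sufficient for independent NPG, started from the uniform policy, to converge in all general-sum Markov games. Above the threshold the convergence is linear, with bounds that do not depend on the state and action spaces. The guarantee extends to all full-support initial policies exactly when $\gamma\le1/2$.

Several questions remain. The constants $4$ and $1/24$ do not match, and we have not determined the best constant. The game in Theorem \ref{thm:init} has many actions, so the critical discount factor may be larger when the number of actions is bounded. Our analysis also assumes exact policy evaluation, and a version with sampled values would be useful.

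\section*{APPENDIX}

\subsection*{A. Softmax Estimates}
We have $\sigma(y)\le e^{\osc d}\sigma(y')$ entrywise. Together with $\Var x=\min_c\E(x-c)^2$, this gives the first part of \eqref{eq:soft}. The second part is Taylor's formula for $t\mapsto\log\sum_ae^{y(a)+td(a)}$.

For \eqref{eq:specht}, we may assume that $\ell=\osc y>0$. Let $p=\sigma(y)/\sigma(0)$ and $c=\min p$, so that $c\le p\le ce^\ell$. By convexity on this interval,
\[
p\log(p/c)\le(p-c)z,\qquad z=\frac{\ell}{1-e^{-\ell}}\in[1,1+\ell].
\]
Averaging under the uniform distribution and using $\log(cz)\le cz-1$, we get
\[
\KL\big(\sigma(y)\|\sigma(0)\big)\le\log c+(1-c)z\le z-1-\log z\le\ell-\log(1+\ell).
\]

\subsection*{B. Proof of Lemma \ref{lem:var}}
Let $h$ be a function on $\Sc\times\Ac$ and $w$ a function on $\Sc$. Put $z=(1-\gamma)h+\gamma Pw$ and $f=w-\E_\theta z$. Jensen's inequality gives $z^2\le(1-\gamma)h^2+\gamma P(w^2)$. Also $(\E_\theta z)^2\ge w^2-2wf$. Hence
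\[
\Var_\theta z\le(1-\gamma)\norm{h}_\infty^2-(I-\gamma P_\theta)(w^2)+2wf .
\]
Applying $G_\theta$ yields
\begin{equation}\label{eq:energy}
G_\theta\Var_\theta z\le\norm{h}_\infty^2-w^2+2G_\theta(wf).
\end{equation}

(a) Given $f$, take $h=0$ and $w=G_\theta f$, so that indeed $w-\E_\theta z=f$. Let $N=N_\theta(f)$. Since $|w|\le N$, the right side of \eqref{eq:energy} is at most $2N^2$. If $f\ge0$, it is at most $2Nw-w^2\le N^2$.

(b) Take $h=\beta r_i-\beta/2$ and $w=u_i-\beta/2$. Then $f=0$, so $[z]_\theta\le\beta/2$. Since $q_i=z+\beta/2-\gamma PG_\theta\kappa_i$, the claim follows from (a) and $N_\theta(\kappa_i)=\norm{w_i}_\infty$.

(c) Take $h=\beta r_i$ and $w=v_i$. Then $z=q_i$ and $wf=-v_i\kappa_i\le0$. \qed

\subsection*{C. Proof of Lemma \ref{lem:compare}}
For a fixed function $z$, differentiating the softmax gives
\begin{equation}\label{eq:score}
\frac d{dt}\E_{\theta+tx}z=\Cov_{\theta+tx}\Big(z,\sum_jx_j\Big).
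\end{equation}
Let $T\subseteq[0,1]$ be the largest interval containing $t_0$ on which $\norm{\theta}_{t\theta}\le\beta$. It is closed, by continuity.

We may assume that $f\ge0$. Let $W_t=G_{t\theta}f$. Differentiating $W_t=f+\E_{t\theta}[\gamma PW_t]$ gives
\[
\dot W_t=G_{t\theta}\Cov_{t\theta}\Big(\gamma PW_t,\sum_j\theta_j\Big).
\]
For $t\in T$, \eqref{eq:basic} and Lemma \ref{lem:var}(a) imply
\[
\norm{\dot W_t}_\infty\le\norm{W_t}_\infty\,\beta\sqrt n\le\tfrac14\norm{W_t}_\infty .
\]
By Gr\"onwall's inequality, $N_{t\theta}(f)\le e^{1/4}N_{t'\theta}(f)$ for all $t,t'\in T$. Combining this with the variance comparison in \eqref{eq:soft} gives
\[
\norm{x}_{t\theta}\le e^{(1.1\beta+1/4)/2}\norm{x}_{t'\theta}\qquad(t,t'\in T).
\]
The factor is strictly less than $5/4$, because $1.1\beta+1/4<0.445<2\log(5/4)$. Taking $x=\theta$ and $t'=t_0$ shows that $\norm{\theta}_{t\theta}<\beta$ throughout $T$. By continuity and maximality, $T=[0,1]$. \qed

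\subsection*{D. Proof of Lemma \ref{lem:entropy}}
Apply \eqref{eq:soft} with $y=\theta_i(s,\cdot)$ and $y'=0$. Since $\osc\theta<1/5$,
\[
\kappa_i\le\Var_\theta(\theta_i)\int_0^1(1-t)e^{t/5}\,dt\le0.54\Var_\theta(\theta_i).
\]
Thus $\norm{w_i}_\infty=N_\theta(\kappa_i)\le0.54\beta^2\le0.1\beta$. The two claims now follow from \eqref{eq:bell} and Lemma \ref{lem:var}(b). \qed

\subsection*{E. Proof of Lemma \ref{lem:contract}}
Let $\theta\in\Kc$. Lemma \ref{lem:compare} with $t_0=0$ gives $\norm{\theta}_\theta\le\beta$. By Lemma \ref{lem:entropy} and \eqref{eq:basic}, we have $\osc F(\theta)\le1.1\beta$ and $\norm{F(\theta)}_\theta\le0.6\beta$. Lemma \ref{lem:compare} then gives $\norm{F(\theta)}_0\le0.75\beta$, so $F(\theta)\in\Kc$.

Let a dot denote the derivative at $\theta$ in a direction $x$. We have $\dot\kappa_i=\Cov_\theta(\theta_i,x_i)$ and $\dot q_i=\gamma P\dot v_i$. Differentiating \eqref{eq:bell} with the help of \eqref{eq:score} gives
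\[
\dot v_i=G_\theta f_i,\qquad f_i=\Cov_\theta\Big(q_i,\sum_jx_j\Big)-\Cov_\theta(\theta_i,x_i).
\]
By \eqref{eq:basic}, $N_\theta(f_i)\le(0.6\beta\sqrt n+\beta)\norm{x}_\theta$. Lemma \ref{lem:var}(a) and $\sqrt2\le\sqrt n$ then give
\[
[\gamma P\dot v_i]_\theta\le\sqrt2\,(0.6\beta\sqrt n+\beta)\norm{x}_\theta\le1.85\beta\sqrt n\,\norm{x}_\theta .
\]
Next,
\[
\dot F_i(s,a_i)=\Cov_{a_{-i}}\Big(q_i,\sum_{j\ne i}x_j\Big)+\E_{a_{-i}}[\gamma P\dot v_i].
\]
Since $q_i$ lies in an interval of length $1.1\beta$, the first term is at most $0.55\beta\big(\Var_\theta\sum_{j\ne i}x_j\big)^{1/2}$ in absolute value, for every $a_i$. By \eqref{eq:basic}, its seminorm is therefore at most $0.55\beta\sqrt n\,\norm{x}_\theta$, and the seminorm of the second term is at most $[\gamma P\dot v_i]_\theta$. Hence $\norm{\dot F}_\theta\le2.4\beta\sqrt n\,\norm{x}_\theta$.

Applying Lemma \ref{lem:compare} to both sides gives
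\[
\norm{\dot F}_0\le\tfrac{25}{16}\cdot2.4\,\beta\sqrt n\,\norm{x}_0\le4\beta\sqrt n\,\norm{x}_0 .
\]
The Lipschitz bound follows by integrating along the segment from $\theta'$ to $\theta$, which lies in $\Kc$. \qed

\end{document}
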